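# Equal Flows to Relative Accuracy in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The equal flow problem is a minimum cost flow problem in which the arcs of each of several given sets must carry the same flow. With arbitrarily many sets, solving it to high accuracy is as hard as general linear programming. We show that this difficulty disappears if flows need only agree within a factor 1 + ε, apart from an inverse polynomial additive error δ. Our two deterministic algorithms accept arbitrary linear side constraints, of total size K, on a network with m arcs.

For polynomially bounded data and 1/ε, with integer network data, one algorithm runs in $(m+K/\varepsilon^2)(m+K)^{o(1)}$ time. It satisfies the mass balance and capacity constraints exactly, and its cost exceeds the optimum by at most δ. The other algorithm allows relative error in the mass balance constraints and the cost as well, and runs in $(m+K)\varepsilon^{-1-o(1)}$ time up to logarithmic factors. It applies to every linear program with bounded nonnegative variables, whatever the signs of the coefficients. Time is measured in real arithmetic operations.

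## 1. INTRODUCTION

Let G = (N, A) be a directed network with m arcs, no isolated nodes, and node-arc incidence matrix $\mathcal N$. Let c, u and b be its costs, capacities and supplies. We study the following problem:

$$\text{Minimize } cx \tag{1a}$$

subject to

$$\mathcal N x=b, \tag{1b}$$

$$0\le x\le u, \tag{1c}$$

$$P_i(x)\le Q_i(x)\quad\text{for } i=1,\dots,k. \tag{1d}$$

Here $P_i$ and $Q_i$ are affine functions with nonnegative coefficients and constant terms. Any linear inequality takes this form once its negative terms are moved across. We call the inequalities (1d) *rows*, and let K be the number of rows plus the number of their nonzero terms. All data are at most U in absolute value, where U ≥ 2. We write OPT for the optimal value, with OPT = +∞ if (1) is infeasible.

In the *equal flow problem*, the rows require all arcs within each of several disjoint sets to carry the same flow. Ahuja, Orlin, Sechi and Zuddas [1999] treated the case of one set. It arose from the requirement that a water system deliver the same amount of drinking water in every period. They solved it with logarithmically many minimum cost flow computations. If every town has its own delivery level, however, there are many sets, and their levels are unknown and may differ by orders of magnitude.

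The natural tolerance in such a model is relative: each delivery should be steady to within a small percentage of itself. We say that x is *(ε, δ)-accurate* if

$$P_i(x)\le(1+\varepsilon)Q_i(x)+\delta\quad\text{for every } i. \tag{2}$$

Apart from δ, this is a componentwise backward error in the sense of Oettli and Prager [1964]. We ask whether (2) can be achieved in about the time of one minimum cost flow computation, however many rows there are.

One such computation takes $m^{1+o(1)}$ time for polynomially bounded integer data (Chen et al. [2022]; deterministically, van den Brand et al. [2023]). Cutting plane methods (Jiang, Lee, Song and Wong [2020]) multiply this time by the number of sets, and add a term cubic in that number. Itai [1978] showed that equal flow constraints can encode any linear program. Ding, Kyng and Zhang [2022] showed that such an encoding nearly preserves size and accuracy. An almost-linear algorithm with logarithmic dependence on 1/ε would therefore be a fast solver for all sparse linear programs with polynomially bounded data and solutions.

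Lagrangian methods, used for equal flows by Ali, Kennington and Shetty [1988], measure the error in a row against the *largest possible* value of its terms. Their bounds for achieving (2) are polynomial in U/δ. Relative guarantees without this dependence are known for packing and covering rows, in which one side is a constant that fixes the scale in advance. Up to logarithmic factors, the time per nonzero is $\varepsilon^{-2}$ for mixed packing and covering (Young [2014]) and $\varepsilon^{-1}$ for pure packing or pure covering (Allen-Zhu and Orecchia [2019]). Boob, Sawlani and Wang [2019] obtain $\varepsilon^{-1}$ in the mixed case at the price of a width factor. Chen, Graur and Sidford [2025] and Kolmogorov [2026] treat the packing rows of multicommodity flows. The row $x_e\le x_f$ has no fixed scale, and these relative guarantees do not cover it.

We give two algorithms that achieve (2) for arbitrary rows. To our knowledge, they are the first to do so in almost-linear time, even for constant ε.

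The *event-driven algorithm* of Section 3 treats every constraint, and the cost, as a row. It takes $(m+K)\varepsilon^{-1-o(1)}$ time up to logarithmic factors, and its analysis is self-contained. It also improves the exponent of 1/ε in Young's bound.

The *power penalty algorithm* of Section 4 keeps (1b) and (1c) exact and has cost at most OPT + δ. For polynomially bounded parameters and integer network data, it takes $(m+K/\varepsilon^2)(m+K)^{o(1)}$ time. Thus only the side constraints are charged for accuracy. Sections 5 to 7 give applications.

Throughout, 0 < ε, δ ≤ 1/2. Real arithmetic operations, including exp and ln, take unit time. For a matrix or vector, |·| is taken entrywise. Symbols introduced in Section 3 or Section 4 are local to that section.

## 2. PROBLEM REFORMULATION

We call a system of rows *sparse* if each row has at most three terms and each variable occurs at most three times.

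**Lemma 1.** *In O(K) time, we can replace (1d) by a sparse system of size O(K), with additional nonnegative variables, such that:*

*(a) every solution of (1d) with 0 ≤ x ≤ U extends to a solution of the new system with all values at most $KU^2$;*

*(b) every nonnegative (ε′, δ′)-accurate solution of the new system is (ε, δ)-accurate for (1d), for some ε′ = Ω(ε/log 2K) and $\delta'=\delta/(KU)^{O(1)}$.*

**Proof.** For each variable occurring in the rows, build two balanced binary trees of copies and attach both roots to the variable. In the first tree impose parent ≤ child, and in the second impose child ≤ parent. Replace each occurrence on a left side by its own leaf of the first tree, and each occurrence on a right side by its own leaf of the second.

Next, arrange the terms on each side of each original row as the leaves of a balanced binary tree, with a new variable at each internal node. On a left side impose (sum of children) ≤ parent. On a right side impose parent ≤ (sum of children). Finally, require the left root to be at most the right root, reading an empty side as zero.

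Exact copies and exact partial sums prove (a). For (b), let h = O(log 2K) exceed all depths, and put ε′ = ε/(10h). Chaining the inequalities through the four kinds of trees gives

$$P_i(x)\le(1+\varepsilon')^{5h}Q_i(x)+O(hKU\delta'),$$

and $(1+\varepsilon')^{5h}\le1+\varepsilon$. ♦

This transformation destroys the packing and covering form, because the partial sums have unknown scales. It is available to us because our algorithms do not need those scales.

## 3. EVENT-DRIVEN ALGORITHM

In this section we omit (1b), which may be included among the rows. We first consider a sparse system. We must either find an (ε, δ)-accurate x ≥ 0 or establish that there is no exact solution with 0 ≤ x ≤ U.

The algorithm lets primal and dual variables grow in continuous time. Each grows at a rate exponential in the *relative* violation of its complementary constraint. Exponential response in skew-symmetric games appears in Grigoriadis and Khachiyan [1995]. We damp the motion by looking ahead, as in the extragradient method of Korpelevich [1976]. We revise a rate only when a local test fails, as in event-triggered control (Tabuada [2007]).

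### 3.1 A Skew-Symmetric System

Put η = ε/3. Regard constant terms as coefficients of a variable $x_0=1$. Let B be the matrix, including column 0, for which

$$(Bx)_i=P_i(x)-(1+\eta)Q_i(x).$$

Every exact solution $x^*\ge0$ satisfies

$$Bx^*\le-(\eta/3)\,|B|x^*, \tag{3}$$

because $(Bx^*)_i\le-\eta Q_i(x^*)$ and $(|B|x^*)_i\le(2+\eta)Q_i(x^*)$.

Discard the zero rows of B, and its zero columns other than column 0. Define

$$M=\begin{pmatrix}0&B\\-B^{T}&0\end{pmatrix}.$$

The *indices* of M are the rows and columns of B; let ν be their number. Indices v and w are *neighbors* if $M_{vw}\ne0$. Every index other than 0 has at most three neighbors, and $|M_{vw}|\le2U$. We use the parameters

$$\theta=\frac{\delta}{(10\nu U)^2},\qquad \Lambda=\ln\frac{400\nu U}{\theta},\qquad p=\frac{6\Lambda}{\eta},\qquad \beta=\frac1{\sqrt{\ln p}},\qquad \gamma=6^{-1-1/\beta}.$$

Then β ≤ 1, γ ≤ 1/36 and $(6\gamma)^\beta=1/6$.

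The algorithm maintains a positive, piecewise constant vector z(t) of *rates*, with $z_0\equiv1$. Let $Z(t)=\int_0^t z(s)\,ds$. For v ≠ 0, define

$$S_v=\theta+(|M|Z)_v,\qquad \rho_v=\frac{(MZ)_v}{S_v},\qquad \lambda_v=p\rho_v-\Lambda,$$

$$g_v=\frac{(Mz)_v}{(|M|z)_v},\qquad h_v=g_v-\rho_v,\qquad \tau_v=p\ln S_v.$$

Thus $\rho_v$ is the relative violation at v. We have $|\rho_v|\le1$, $|g_v|\le1$ and $|h_v|\le2$. We regard $\tau_v$ as a local clock. While the rates are constant, differentiation gives

$$\frac{d\lambda_v}{d\tau_v}=h_v,\qquad \frac{dh_v}{d\tau_v}=-\frac{h_v}{p}. \tag{4}$$

### 3.2 Algorithmic Description

To *reset* an index v ≠ 0 is to set $z_v:=\exp(\lambda_v+\gamma h_v)$. By (4), this anticipates the value of $e^{\lambda_v}$ about γ units of local time later. Define

$$d_v=\ln z_v-\lambda_v,\qquad f_v=d_v-\gamma h_v.$$

Since $M_{vv}=0$, a reset of v leaves $h_v$ unchanged and makes $f_v$ zero. It changes $\ln z_v$ by the previous value of $|f_v|$, which we call the *jump* of the reset.

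An index v is *due* if either of the following holds:

(A) $\tau_v$ has increased by γ/4 since the last reset of v;

(B) $|f_v|\ge\gamma|h_v|+\gamma/p$.

Figure 1 describes the algorithm.

```
algorithm event-driven;
begin
    t := 0; z_0 := 1; z_v := exp(-Λ) for every v ≠ 0;
    reset each v ≠ 0 once;
    repeat
        while some index is due do reset one such index;
        advance t until an index is due, or some exp(λ_v) = 4/θ, or t = 1;
        if some exp(λ_v) = 4/θ then report infeasibility and STOP;
    until t = 1;
    return x_j := Z_j for every column j;
end;
```

**Figure 1. The event-driven algorithm.**

**Lemma 2.** *Whenever time advances, every v ≠ 0 satisfies:*

*(a) $\rho_v\le\eta/3$, $z_v\le5/\theta$ and $S_v\le31U/\theta$;*

*(b) $(1-e^{d_v})\,g_v\le 1/p+|\rho_v|/2$.*

**Proof.** Since (B) fails, $|d_v|\le2\gamma|h_v|+\gamma/p\le5\gamma$. Since the algorithm has not stopped, $e^{\lambda_v}\le4/\theta$. Hence $z_v\le5/\theta$ and $p\rho_v\le2\Lambda$. As t ≤ 1, we also have $S_v\le\theta+3(2U)(5/\theta)$. This proves (a).

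For (b), write $g_v=h_v+\rho_v$, and note that $|1-e^{d_v}|\le2|d_v|\le1/2$. If $d_vh_v\ge0$, then $(1-e^{d_v})h_v\le0$. Otherwise $|f_v|=|d_v|+\gamma|h_v|$, so $|d_v|\le\gamma/p$. Then $(1-e^{d_v})h_v\le4\gamma/p\le1/p$. ♦

### 3.3 Correctness

**Lemma 3.** *A returned vector is (ε, δ)-accurate. If an exact solution $x^*$ with $0\le x^*\le U$ exists, the algorithm does not report infeasibility.*

**Proof.** At t = 1 we have $Z_0=1$. For a row i, the bound $\rho_i\le\eta/3$ gives

$$P_i(x)-(1+\eta)Q_i(x)\le(\eta/3)\big(\theta+P_i(x)+(1+\eta)Q_i(x)\big).$$

Thus $P_i(x)\le(1+3\eta)Q_i(x)+\theta$, which proves the first assertion.

For the second, consider the energy $E=\sum_{v\ne0}S_ve^{\lambda_v}$. Its time derivative is

$$\dot E=\sum_{v\ne0}e^{\lambda_v}\dot S_v\,(1+pg_v-p\rho_v).$$

Skew symmetry gives $z^TMz=0$, that is,

$$\sum_{v\ne0}e^{\lambda_v+d_v}\dot S_v\,g_v=-(Mz)_0.$$

Combining these identities with Lemma 2(b), we obtain

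$$\begin{aligned}\dot E&=-p(Mz)_0+\sum_{v\ne0}e^{\lambda_v}\dot S_v\big(1+p(1-e^{d_v})g_v-p\rho_v\big)\\&\le-p(Mz)_0+e^{-\Lambda}\sum_{v\ne0}\dot S_v\,e^{p\rho_v}\big(2-p\rho_v+|p\rho_v|/2\big).\end{aligned}$$

For all real s, $e^s(2-s+|s|/2)\le e^3/2<11$. Also $\dot S_v\ge0$ and $E(0)=e^{-\Lambda}\sum_vS_v(0)$. Integrating, and using Lemma 2(a), gives

$$E\le-p(MZ)_0+11e^{-\Lambda}\sum_{v\ne0}S_v\le-p(MZ)_0+1. \tag{5}$$

Now multiply row i of (3) by $Z_i$, sum over the rows, and isolate column 0. We get

$$-(MZ)_0\le\sum_{\text{columns }j\ne0}x^*_j\Big[(MZ)_j-\frac\eta3(|M|Z)_j\Big]\le\frac{\nu U\eta\theta}{3},$$

where the last step uses $\rho_j\le\eta/3$. By (5) and the choice of θ,

$$E\le2\Lambda\nu U\theta+1\le2.$$

Since $S_v\ge\theta$, no $e^{\lambda_v}$ can reach 4/θ. ♦

### 3.4 Counting the Resets

A reset may make a neighbor due, and so start a cascade. We show that jumps shrink along a cascade. We then count the resets by summing a small power of their jumps.

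**Lemma 4.** *The algorithm performs at most $\nu p\Lambda\,2^{O(\sqrt{\log p})}$ resets.*

**Proof.** Consider any finite initial segment of the sequence of resets. Call a reset *induced* if it is not an initial reset and (B) holds just before it. Call all other resets *regular*, and let R be their number.

An initial reset has $d_v=0$, and any other regular reset violates (B). Hence every regular jump is at most 3γ ≤ 1. Each regular reset after the initial ones satisfies (A). By Lemma 2(a), each local clock advances by at most $p\ln(31U/\theta^2)$ in total. Therefore $R=O(\nu p\Lambda/\gamma)$.

Consider an induced reset of v with jump J. Let h be the value of $h_v$ at that moment. Let V be the sum of the jumps of the neighbors of v since the previous reset of v. We claim that

$$J\le6\gamma V. \tag{6}$$

For a neighbor w,

$$\left|\frac{\partial g_v}{\partial\ln z_w}\right|=\frac{z_w\,\big|M_{vw}-g_v|M_{vw}|\big|}{(|M|z)_v}\le2.$$

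So the discontinuous changes of $h_v$ since the previous reset of v total at most 2V. At most γ/4 units of local time have elapsed. Tracing (4) backward shows that $|h_v|\le2(|h|+2V)$ throughout this interval.

The quantity $f_v$ started at zero. Between resets, (4) gives $|df_v/d\tau_v|\le|h_v|$. Consequently

$$J\le\frac\gamma4\cdot2(|h|+2V)+2\gamma V=\frac{\gamma|h|}2+3\gamma V.$$

By (B), γ|h| ≤ J, and (6) follows.

Let T be the sum of $J^\beta$ over all resets in the segment. The function $s\mapsto s^\beta$ is subadditive. Each reset contributes to the sum V of at most three induced resets, one for each neighbor. Therefore (6) gives

$$T\le R+3(6\gamma)^\beta T=R+T/2,$$

and T ≤ 2R. Every induced jump is at least γ/p, so the number of induced resets is at most

$$2R\,(p/\gamma)^\beta\le72R\,p^\beta.$$

Both $p^\beta$ and 1/γ are $2^{O(\sqrt{\log p})}$. The bound holds for every finite initial segment, so it also proves termination. ♦

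To implement the algorithm, store $Z_v$, $S_v$ and $(MZ)_v$ as affine functions of t for each v ≠ 0. A reset affects only its own index and at most three others. While the rates are constant, $\rho_v$ is a monotone ratio of affine functions, and $h_v$ keeps its sign. Condition (A) is then a threshold on $S_v$, while (B) and the stopping test are thresholds on $\rho_v$. The next event at an index is thus computable in O(1) time. With a heap of event times, each reset takes O(log ν) time.

### 3.5 Capacities and Costs

To handle (1c), add the rows $x_e\le u_e$ before applying Lemma 1. Replace the output x by x′ = min(x, u). Then x′ ≤ x ≤ (1 + ε)x′ + δ, so x′ is (3ε, O((m + K)Uδ))-accurate. We compensate by reducing ε and δ beforehand.

To test a cost level C, add the row $c^+x+C^-\le c^-x+C^+$, enlarging U if necessary. The superscripts denote positive and negative parts. If cx > C, the right side is at most |c|x. So in either case accuracy in this row implies cx ≤ C + ε|c|x + δ. A report of infeasibility shows that OPT > C. Binary search over $[-mU^2-1,\,mU^2]$ needs O(log(mU/δ)) tests.

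Let L = log((m + K)U/(εδ)). After Lemma 1 we have ν = O(m + K), Λ = O(L) and p = O(L²/ε). The heap and the binary search each contribute a factor O(L). We have proved the following result.

**Theorem 1.** *Consider the linear program (1a), (1c), (1d), with m variables and real data bounded by U. In*

$$(m+K)\,L^6\,\varepsilon^{-1}\,2^{O(\sqrt{\log(1/\varepsilon)})}$$

*time, a deterministic algorithm either correctly reports infeasibility or returns an (ε, δ)-accurate x with 0 ≤ x ≤ u and cx ≤ OPT + ε|c|x + δ.*

## 4. POWER PENALTY ALGORITHM

Relative errors in mass balance can compound along a long path, so we now keep (1b) exact. We assume that b, c and u are integer, and that U, 1/ε and 1/δ are at most $(m+K)^{O(1)}$. One flow computation finds a solution of (1b) and (1c), or proves that none exists.

We follow the $\ell_1$ interior point scheme of Chen et al. [2022], which repeatedly augments flow along cycles with a good ratio of gradient to length. That scheme handles objectives that are separable over the arcs. Our addition is a nonseparable penalty, homogeneous of degree one in the two sides of a row, together with lengths for which good cycles still exist.

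### 4.1 The Potential Function

Apply Lemma 1. Represent each new variable by an arc of its own two-arc cycle, with zero cost and capacity $\lceil KU^2\rceil$. Then subdivide arcs so that each arc occurs at most once in the rows. Until Theorem 2, the symbols m, k, U, ε and δ refer to this new instance, and "polynomial" means polynomial in m. The arcs split into *blocks*: the at most three arcs of one row, or a single arc that occurs in no row.

Put $\theta=1/\lceil6m^2U/\delta\rceil$. We work with vectors x satisfying (1b) and $-\theta<x_e<u_e+\theta$. Define

$$v_e=x_e+\theta,\qquad \bar v_e=u_e+\theta-x_e,\qquad \hat P_i=P_i(x)+\delta,\qquad \hat Q_i=Q_i(x)+\delta.$$

Both $\hat P_i$ and $\hat Q_i$ lie in $[\delta/2,\,7U^2]$. If arc e occurs in a row, let $a_e$ be its coefficient. Then $\hat P_i\ge\sum a_ev_e$, summed over the arcs of $P_i$, and likewise for $\hat Q_i$.

The algorithm uses exponents $p=4,8,\dots,\bar p$. Set

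$$W=3(m+\bar p^2k),\qquad \omega=\frac{\delta}{2400\,WU^2},\qquad C_0=4mU^2,\qquad H=\frac{8C_0}{\omega\delta}.$$

We choose $\bar p$ to be a power of two with $\bar p\ge(2/\varepsilon)\ln H$. Since H grows only polynomially with $\bar p$, we can take $\bar p=O(\varepsilon^{-1}\log m)$. The penalties are

$$\psi_i=\omega\,\hat P_i^{\,p}\big/\hat Q_i^{\,p-1},\qquad \Psi=\sum_i\psi_i.$$

Fix a cost level C with $|C|\le2mU^2$, so that always $|cx-C|\le C_0$. Let $\varphi(v)=\ln(2U/v)+\theta/v$, and let $\ell(v)=-\varphi'(v)=1/v+\theta/v^2$. For a weight μ with $0<\mu\le6W/\delta$, define

$$\Phi=\mu(cx-C+\Psi)+p^2\sum_i\ln\frac{49U^4}{\hat P_i\hat Q_i}+\Phi_0,\qquad \Phi_0=\sum_e\big(\varphi(v_e)+\varphi(\bar v_e)\big).$$

The last two summands of Φ are nonnegative. Give row i the weight $w_i=p^2+\mu\psi_i$, and give arc e the length

$$L_e=\ell(v_e)+\ell(\bar v_e)+w_ia_e/D_e.$$

Here i is the row containing e, and $D_e$ is $\hat P_i$ or $\hat Q_i$ according to the side on which e occurs. The last term is absent if e occurs in no row.

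Write $\|\Delta\|_x=\sum_eL_e(x)|\Delta_e|$. We call x *centered* if $\nabla\Phi(x)\Delta\ge-\tfrac14\|\Delta\|_x$ for every circulation Δ.

### 4.2 Two Estimates

**Lemma 5.** *If OPT ≤ C and x is centered, then $\mu(cx-C+\Psi/2)\le W$.*

**Proof.** Let $x^*$ be optimal, and put $\Delta=x^*-x$. We bound the nonnegative quantity $\nabla\Phi(x)\Delta+\tfrac14\|\Delta\|_x$ term by term. The cost contributes at most μ(C − cx).

Consider a term φ(v), with its share ℓ(v) of the length. Since $v^*\ge\theta$, it contributes

$$-\ell(v)(v^*-v)+\tfrac14\ell(v)|v^*-v|\le\tfrac54\,\ell(v)(v-\theta)^+\le\tfrac54.$$

Now consider a row, and drop its subscript. Put

$$\alpha=\hat P(x^*)/\hat P(x),\qquad \beta=\hat Q(x^*)/\hat Q(x),\qquad r=\hat P(x)/\hat Q(x).$$

Feasibility of $x^*$ gives α ≤ β/r. Since $|\Delta_e|\le v_e^*+v_e$, the row's share of $\|\Delta\|_x$ is at most w(α + β + 2). The derivative of ψ along Δ is ψ(pα − (p − 1)β − 1), and that of the logarithmic term is p²(2 − α − β). So the row contributes at most

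$$\mu\psi\Big[p\alpha-(p-1)\beta+\frac{\alpha+\beta}4-\frac12\Big]+p^2\Big[\frac52-\frac34(\alpha+\beta)\Big]. \tag{7}$$

*Case 1.* r ≥ 1 + 4/p. Then α ≤ β, and

$$p\alpha-(p-1)\beta\le\Big(1-\frac{4p}{p+4}\Big)\beta\le-\beta.$$

The first bracket in (7) is therefore at most −1/2.

*Case 2.* r < 1 + 4/p. Then $\mu\psi=\mu\omega\hat Qr^p\le(6W/\delta)\,\omega\,(7U^2)e^4\le1$. Since $p+\tfrac14\le\tfrac34p^2$, the terms of (7) that involve α and β have a nonpositive sum.

In both cases (7) is at most $-\mu\psi/2+5p^2/2$. Summing all contributions proves the lemma. ♦

The ratios α and β can be enormous, because x may have the wrong scale. The proof works because a row that makes Δ long also makes Δ proportionately profitable.

**Lemma 6.** *Suppose that Δ is supported on one block and $\|\Delta\|_x\le s\le1/16$. Between x and x + Δ, each length $L_e$ in the block changes by a factor of at most 1.16, and $\partial\Phi/\partial x_e$ changes by at most $3sL_e(x)$.*

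**Proof.** We first show that, at any point y, the derivatives along Δ of both $L_e$ and $\partial\Phi/\partial x_e$ are at most $2L_e(y)\|\Delta\|_y$ in absolute value. For the terms coming from φ, this follows from $|\ell'|\le2\ell^2$.

For the row terms, let $\xi=\sum_fa_f|\Delta_f|/D_f$, so that $\xi\le\|\Delta\|_y/w$. The derivatives of $\ln D_e$ and ln ψ are bounded in absolute value by ξ and pξ, respectively. The row's part of $\partial\Phi/\partial x_e$ is $(a_e/D_e)(q\mu\psi-p^2)$, where q is p or 1 − p. Its derivative is bounded in absolute value by

$$\frac{a_e}{D_e}\,(p^2\mu\psi+p\mu\psi+p^2)\,\xi\le\frac{a_e}{D_e}\,w^2\xi\le\frac{wa_e}{D_e}\,\|\Delta\|_y.$$

The derivative of $wa_e/D_e$ is bounded by $(a_e/D_e)(p\mu\psi+w)\xi$, which obeys the same estimate.

Integrating along the segment gives $\|\Delta\|_y\le s/(1-2s)\le8s/7$. Hence the lengths change by a factor of at most $e^{1/7}<1.16$. In particular they remain finite, so all $v_e$ and $\bar v_e$ stay positive. The partial derivative changes by at most $2(1.16)(8s/7)L_e(x)\le3sL_e(x)$. ♦

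### 4.3 Finding Augmenting Cycles

We use the min-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [2024], which stores its flow in dynamic trees. We need it in the following form.

**Property 1.** *There are a number $\kappa=m^{-o(1)}$, with κ ≤ 1/8, and a deterministic data structure as follows. It stores a flow x, gradients $\bar g_e$ and lengths $\bar L_e>0$, where $|\bar g_e|$, $\bar L_e$ and $1/\bar L_e$ are polynomially bounded. For a parameter $\zeta=m^{-o(1)}$, it supports two operations.*

*(a) A refresh of an arc e reads $x_e$ and replaces $\bar g_e$ and $\bar L_e$.*

*(b) A step either certifies that $\bar g\Delta\ge-\tfrac18\sum_e\bar L_e|\Delta_e|$ for every circulation Δ, or adds to x a circulation with $\bar g\Delta=-\kappa\zeta$ and $\sum_e\bar L_e|\Delta_e|\le\zeta$. It then reports a set of arcs that includes every arc whose flow has changed by more than $\zeta/\bar L_e$ since its last refresh.*

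*If reported arcs are always refreshed, then q steps report $qm^{o(1)}$ arcs in total. Initialization and q operations take $(m+q)m^{o(1)}$ time.*

We take ζ = κ/24. Whenever an arc is reported, we refresh its whole block with the current partial derivatives of Φ and the current lengths.

Throughout a step, each block is within 4ζ = κ/6 of its state at its last refresh, measured in the stored lengths. Since Φ is a sum over the blocks, Lemma 6 gives

$$|\partial\Phi/\partial x_e-\bar g_e|\le(\kappa/2)\,\bar L_e.$$

An augmenting step therefore decreases Φ by at least κζ/2, and changes $\Phi_0$ by at most 1. If a step returns a certificate, then x is centered, because 1.16(1/8 + 1/16) < 1/4.

A *batch* initializes the data structure, performs m steps or stops earlier at a certificate, and reads the resulting flow. It takes $m^{1+o(1)}$ time.

### 4.4 Algorithmic Description

Call x *acceptable* if cx ≤ C + δ and $\Psi\le4C_0$. If x is not acceptable, then

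$$\delta\le cx-C+\Psi\le3(cx-C+\Psi/2). \tag{8}$$

This is immediate when cx > C + δ. Otherwise $\Psi>4C_0\ge4|cx-C|$, and (8) follows again. Figure 2 gives the test of a cost level.

```
procedure test(C);
begin
    let x satisfy (1b) and (1c);
    for p := 4, 8, ..., p̄ do
    begin
        μ := 1/(C_0 + Ψ);
        while x is not acceptable do
        begin
            perform a batch;
            if it ended with a certificate and x is not acceptable then
                if μ(cx - C + Ψ) > 3W then report OPT > C and STOP
                else μ := 2μ;
        end;
    end;
    return x;
end;
```

**Figure 2. Testing a cost level.**

**Lemma 7.** *The procedure runs in $Wm^{o(1)}$ time. It either correctly reports that OPT > C, or returns an (ε, δ)-accurate x that satisfies (1b), $-\theta<x_e<u_e+\theta$ for all e, and cx ≤ C + δ.*

**Proof.** By (8), μ is doubled only when μ ≤ 3W/δ. So μ stays in its permitted range. Lemma 5 and (8) then show that a report is correct.

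An acceptable x has $(\hat P_i/\hat Q_i)^p=\psi_i/(\omega\hat Q_i)\le H$ for every i. For $p=\bar p$, this gives $\hat P_i\le(1+\varepsilon)\hat Q_i$, and hence (2).

We call the work for one value of p a *stage*. At the start of the first stage, Ψ is polynomially bounded because p = 4. At the start of a later stage it is polynomially bounded because $(\hat P_i/\hat Q_i)^p\le H^2$. Thus each stage has O(log m) doublings of μ.

A stage starts with $\Phi\le\Phi_0+O(W\log m)$. Steps decrease Φ, and each doubling increases it by at most 3W. At the start of every batch, (8) gives $\Phi\ge\Phi_0\ge0$. The last batch of a stage increases $\Phi_0$ by at most m. It follows that $\Phi_0$ grows by O(W log m) per stage. Initially $\Phi_0=O(m\log m)$, so $\Phi\le O(W\log^2m)$ throughout.

Since $|\mu(cx-C)|$ is polynomially bounded, so are all $\mu\psi_i$, $1/v_e$ and $1/\bar v_e$. Also $L_e\ge1/(2U)$. The gradients and lengths therefore meet the requirements of Property 1.

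A batch without a certificate decreases Φ by at least mκζ/2. A batch with a certificate doubles μ or ends the stage. Hence there are $(W/m)\,m^{o(1)}$ batches in all. ♦

We first test $C=2mU^2$; a report then proves infeasibility. Otherwise, binary search with O(log m) tests gives an accurate x with cx ≤ OPT + 2δ.

It remains to restore (1c). Move each $x_e$ to the nearest multiple of θ in $[0,u_e]$. This creates a total excess of at most mθ. Route the excess to the deficits by a minimum cost flow in the residual network, with all costs equal to one. Such a flow exists because (1b) and (1c) are feasible, and its data are integer multiples of θ. It is acyclic, so it carries at most mθ on each arc. Every $x_e$ has now changed by at most 2mθ. The cost and each side of each row have therefore changed by at most δ.

We reduce δ by a constant factor and return to the original notation, in which W is $m+K/\varepsilon^2$ up to logarithmic factors.

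**Theorem 2.** *Suppose that b, c and u are integer, and that U, 1/ε and 1/δ are at most $(m+K)^{O(1)}$. In*

$$(m+K/\varepsilon^2)\,(m+K)^{o(1)}$$

*time, a deterministic algorithm either correctly reports that (1) is infeasible, or returns an (ε, δ)-accurate x that satisfies (1b) and (1c) exactly and has cx ≤ OPT + δ.*

## 5. EQUAL AND PROPORTIONATE FLOW PROBLEMS

Let $R_1,R_2,\dots$ be disjoint sets containing r arcs in total. In each set we choose a representative f, and impose $x_e\le x_f$ and $x_f\le x_e$ for every other member e. Then K = O(r). Applying Theorem 2 with ε/3 and δ/3 gives the following result.

**Corollary 1.** *Under the assumptions of Theorem 2, a feasible equal flow problem can be approximated in $(m+r/\varepsilon^2)m^{o(1)}$ time. The output satisfies (1b) and (1c), costs at most OPT + δ, and has*

$$\max_{e\in R_j}x_e\le(1+\varepsilon)\min_{e\in R_j}x_e+\delta\quad\text{for every } j.$$

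The time is almost linear whenever $\varepsilon\ge\sqrt{r/m}$, and also for every fixed ε. Prescribed positive proportions within each set, with polynomially bounded ratios, are handled in the same way.

Alternatively, we can replace each set by one variable, write (1b) as rows, and apply Theorem 1. This takes $m\varepsilon^{-1-o(1)}$ time up to logarithmic factors. The equalities and capacities then hold exactly. At each node, inflow plus supply agrees with outflow plus demand in the sense of (2), and the cost is at most OPT + ε|c|x + δ.

## 6. INTEGER FLOW PROBLEMS

The integer equal flow problem is hard to approximate even when every set has two arcs (Meyers and Schulz [2009]). Since Corollary 1 keeps the network constraints exact, its output can be rounded at a small further loss in the equalities.

**Corollary 2.** *Under the assumptions and within the time bound of Corollary 1, we can find an integer flow y satisfying (1b) and (1c) such that $y_e\le(1+\varepsilon)y_f+2$ whenever e and f lie in the same set. Its cost is at most that of every integer equal flow.*

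**Proof.** Obtain x from Corollary 1 with parameters ε/2 and 1/4. Let y be an integer minimum cost flow subject to $\lfloor x\rfloor\le y\le\lceil x\rceil$. Then cy ≤ cx ≤ OPT + 1/4. This proves the cost bound, because integer flows have integer costs.

For e and f in the same set,

$$y_e\le(1+\varepsilon/2)(y_f+1)+5/4\le y_f+\varepsilon y_f/2+5/2.$$

If $\varepsilon y_f\ge1$, the right side is at most $(1+\varepsilon)y_f+2$. Otherwise it is less than $y_f+3$, and integrality gives $y_e\le y_f+2$. ♦

## 7. PACKING AND COVERING PROBLEMS

For packing and covering rows, the dependence of Theorem 1 on U can be removed.

**Corollary 3.** *Let D and F be nonnegative matrices with K nonzeros in total, where no row is empty and every variable occurs. In $K\varepsilon^{-1}2^{O(\sqrt{\log(1/\varepsilon)})}\log^6(K/\varepsilon)$ time, we can either find x ≥ 0 with Dx ≤ 1 + ε and Fx ≥ 1, or correctly report that no x ≥ 0 has Dx ≤ 1 and Fx ≥ 1.*

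**Proof.** A variable absent from D can be made large and removed, together with the rows it covers. Scale each of the remaining n columns so that its largest entry in D is 1. Obtain F′ from F by lowering every entry above n/ε to n/ε.

If x is feasible, then adding ε/n to each coordinate gives a solution of Dx ≤ 1 + ε, F′x ≥ 1 and 0 ≤ x ≤ 2. Apply Theorem 1 to this system with δ = ε. Its output satisfies Dx ≤ 1 + O(ε) and Fx ≥ (1 − ε)/(1 + ε). Scaling the output, and reducing ε by a constant factor, completes the proof. ♦

We do not know whether the term $K/\varepsilon^2$ in Theorem 2 can be reduced to $K\varepsilon^{-1-o(1)}$, which would combine the advantages of the two algorithms.
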